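\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The price of testing for arbitrary network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An A/B test can be modified so that it checks whether interference is biasing
it. We determine how much precision must be given up in return. Outcomes may
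depend arbitrarily on the treatments of neighbors in a known network of $N$
units. Among all designs that inflate the worst-case mean squared error under no
interference by at most a factor $\kappa$, the smallest detectable bias lies, up
to universal constants, between $(\vartheta_\kappa/N)^{1/2}$ and
$\{(\vartheta_\kappa+\Lambda)/N\}^{1/2}$. Here $\vartheta_\kappa$ is the value of
a semidefinite program on the network, and $\Lambda/N$ is the best known general
risk bound for designs under no constraint at all. The trade-off is therefore
determined on every network, down to the accuracy that unconstrained designs are
known to reach. On networks of bounded growth it is determined completely. We
also give a design with exactly pairwise independent treatments. It leaves the
variance of the classical estimator unchanged, and in the worst case over
networks of given degree no design detects bias at a better rate.
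\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The usual analysis of an A/B test supposes that each unit responds only to its
own treatment. When units also respond to the treatments of their neighbors, the
test is generally biased for the effect of treating everyone. Removing this bias
by reweighting a Bernoulli experiment incurs a variance that is exponential in
the degree \citep{basse}.

Much work has gone into better designs. Graph cluster randomization
\citep{ugander13,ugander23} and ego-cluster designs \citep{saintjacques} make it
likelier that a whole neighborhood receives one treatment. The conflict graph
design of \citet{cgd}, as refined by \citet{khs}, has the best general guarantee
that we know of under arbitrary neighborhood interference. The latter paper and
\citet{karwa} also give minimax lower bounds. \citet{viviano} and \citet{thiya}
choose designs that balance interference bias against other sources of error.
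These papers optimize the risk of one estimation problem at a time.

A platform running many experiments has two problems at once. It wants the
precision of an ordinary A/B test when there is no interference, and a warning
when interference makes that test misleading. Randomization tests
\citep{aronow,athey} leave the experiment unchanged, but come with no guarantee
of power against arbitrary interference. \citet{pouget} proposed to build the
warning into the design, by comparing a unit-randomized arm with a
cluster-randomized arm in the manner of a Hausman test. They stressed that their
design is non-intrusive: the classical analysis remains available, although with
less power. They studied the type II error under a linear model and left the
comparison with other designs and estimators open. More recently, \citet{gao}
proved that no test has uniform power against all large departures from no
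interference. Their alternatives need not bias the A/B test, so the platform's
question remains. How small a bias can be detected, and how much precision must
be sacrificed to detect it?

We answer this question over all designs, estimators and tests. The trade-off is
governed by a matrix completion problem: put ones in the entries $(i,j)$ for
which $j$ can affect $i$, and fill in the other entries to make the operator norm
small. A good completion yields an experiment, and a dual certificate yields a
lower bound for every experiment. The price can be largest on the networks that
are easiest to cluster. On disjoint cliques of size $m$, the best detection rate
requires inflating the mean squared error by a factor of order $m$. If half of
the edges are deleted at random, a factor of two suffices. On some networks
nothing need be paid at all.

Our rule for choosing neighborhoods adapts the conflict resolution of
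\citet{cgd}, with eigenvector weights as in \citet{ugander23}. Discarding a few
units to improve a spectral bound is an idea of \citet{khs}. Measuring the
robustness of a design by an operator norm follows \citet{harshaw}, and our
program resembles the theta function of \citet{lovasz}. The new ingredients are a
martingale reweighting that recovers the precision of the A/B test, the matching
lower bound, and an exact cancellation of the correlations that clustering
creates.

Section~\ref{sec:method} sets out the problem and the design.
Section~\ref{sec:theory} states the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:free} gives the pairwise independent variation, and
Section~\ref{sec:examples} works out examples. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Bias, cost and detection radius}

Consider an undirected network on $N$ units, none of them isolated. Let $\N_i$
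consist of unit $i$ and its neighbors, let $d=\max_i|\N_i|$, and let
$A_{ij}=1(j\in\N_i)$. An assignment is a vector $z\in\{-1,1\}^N$, where $1$
denotes treatment. The potential outcome $Y_i(z)$ is an arbitrary function of
$(z_j:j\in\N_i)$. To fix the scale, we call the outcomes \emph{admissible} if
\[
 \frac1N\sum_{i=1}^N\|Y_i\|_\infty^2\le1,\qquad \|Y_i\|_\infty=\max_z|Y_i(z)|.
\]
There is \emph{no interference} if each $Y_i(z)$ depends only on $z_i$. A design
is a distribution for the assignment $Z$, possibly with auxiliary randomness that
estimators and tests may use. We write $Y_i=Y_i(Z)$ for the observed outcomes and
$\one$ for the vector of ones. An unadorned norm is the Euclidean norm of a
vector or the operator norm of a matrix. The letters $c$ and $C$ denote positive
universal constants.

The total treatment effect and the classical estimator are
\[
 \tau=\frac1N\sum_i\{Y_i(\one)-Y_i(-\one)\},\qquad
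 \hat\tau=\frac2N\sum_iZ_iY_i .
\]
Let $E_{br}$ denote expectation under the Bernoulli design, in which the $Z_i$
are independent fair signs. The \emph{bias} of the A/B test is
\[
 b=\tau-E_{br}(\hat\tau)=\frac1N\sum_ib_i,\qquad
 b_i=Y_i(\one)-Y_i(-\one)-2E_{br}(Z_iY_i).
\]
Under no interference $b=0$, and the largest variance of $\hat\tau$ under the
Bernoulli design, over admissible outcomes, is $4/N$.

A design has \emph{cost} at most $\kappa$ if some estimator of $\tau$ has mean
squared error at most $4\kappa/N$ for all admissible outcomes with no
interference. A test has \emph{radius} $\delta$ if it rejects with probability at
least $0.9$ for all admissible outcomes with $|b|\ge\delta$. We consider two null
hypotheses.
\begin{itemize}
\item $\delta_\kappa$ is the infimum of the radius over designs of cost at most
$\kappa$ and tests of level $0.1$ for the hypothesis $b=0$, that the A/B test is
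unbiased.
\item $\delta^\circ_\kappa$ is the same infimum when the level is required only
under no interference.
\end{itemize}
Both hypotheses are restricted to admissible outcomes, and
$\delta^\circ_\kappa\le\delta_\kappa$.

\subsection{A sparse hierarchical randomization strategy}\label{sec:design}

We run a hierarchical experiment on a sparse random family of disjoint
neighborhoods. Say that $h$ and $l$ \emph{conflict} if
$\N_h\cap\N_l\ne\emptyset$, so that every unit conflicts with itself. For a set
$U$ of units, let $H=(H_{hl})_{h,l\in U}$ be the indicator matrix of conflicts
and let $\lambda_U=\|H\|$, with $\lambda_\emptyset=0$. Choose a positive vector
$v$ with $Hv\le\lambda_Uv$, by joining the Perron vectors of the connected
components. Fix $0<p\le1/(4\lambda_U)$. The design has three steps.

\begin{enumerate}
\item[(i)] Each $l\in U$ makes requests at the times of an independent Poisson
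process of rate $v_l$ on $[0,t_l]$, where $t_l=p/v_l$. A request is granted if no
conflicting unit has made an earlier request, whether granted or not. Let $J_l$
indicate that $l$ has a granted request; in that case we call $\N_l$ a
\emph{probe}. The probes are disjoint. Let $F$ be their union.
\item[(ii)] Each probe is assigned to an arm by an independent fair sign $W_l$.
If $W_l=1$, its units all receive one common fair sign. If $W_l=-1$, they receive
independent fair signs.
\item[(iii)] The units outside $F$ receive independent fair signs.
\end{enumerate}

The selection probabilities are
\begin{equation}\label{eq:pi}
 \pi_l=E(J_l)=\int_0^{t_l}v_l\,e^{-(Hv)_lt}\,dt\in[3p/4,\,p].
\end{equation}
The units whose neighborhoods contain a given $j$ conflict pairwise. Hence
\begin{equation}\label{eq:cover}
 |\{l\in U:j\in\N_l\}|\le\lambda_U,\qquad \pr(j\in F)\le1/4 .
\end{equation}
For variance bounds, the selections behave as if they were independent.

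\begin{lemma}\label{lem:poincare}
Let $\phi$ be a function on sets of pairwise non-conflicting units of $U$ that
changes by at most $\ell_l\ge0$ when $l$ is added or removed. Then
$\var\{\phi(J)\}\le3p\|\ell\|^2$.
\end{lemma}

The test statistic compares the centers of the probes in the two arms:
\[
 \Delta=\frac4N\sum_{l\in U}\frac{J_l}{\pi_l}W_lZ_lY_l .
\]

\section{Theory}\label{sec:theory}

\subsection{The type I error}

\begin{theorem}\label{thm:mse}
For all admissible outcomes, however the units outside $F$ are assigned,
\[
 E(\Delta-b)^2\le\sigma^2=\frac{107/p+16(N-|U|)}{N}.
\]
\end{theorem}

Markov's inequality turns this bound into a test.

\begin{corollary}\label{cor:test}
The test that rejects when $|\Delta|>\sigma\alpha^{-1/2}$ has level $\alpha$ for
the hypothesis $b=0$. Its power is at least $1-\alpha$ when
$|b|>2\sigma\alpha^{-1/2}$.
\end{corollary}

To test for no interference, the scale of the outcomes need not be known. Under
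that hypothesis, the $W_l$ remain independent fair signs given $J$ and the
treatments and outcomes of the centers. Put
$\hat\sigma^2=16N^{-2}\sum_lJ_lY_l^2/\pi_l^2$. By Hoeffding's inequality,
rejecting when $\Delta^2>2\hat\sigma^2\log(2/\alpha)$ has level $\alpha$ in finite
samples. For admissible outcomes $E(\hat\sigma^2)\le\sigma^2$, so this test also
has radius $O(\sigma)$ for fixed $\alpha$.

\subsection{Recovering the precision of the A/B test}

Clustered probes inflate the variance of $\hat\tau$. Simply dropping them does
not solve the problem, because treatment effects may be similar within a
neighborhood. Instead we transfer the weight of each probe to other units.

\begin{theorem}\label{thm:weights}
Let $M$ be any real matrix with rows indexed by $U$ such that $M_{lj}=1$ whenever
$j\in\N_l$. There is a random vector $u$, determined by step (i), such that
\[
 u_j=0\quad(j\in F),\qquad E(u)=\one,\qquad
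 \|\operatorname{cov}(u)\|\le152\,p\|M\|^2 .
\]
Under no interference, $\hat\tau_u=2N^{-1}\sum_ju_jZ_jY_j$ is unbiased for
$\tau$. The design has cost at most $1+152\,p\|M\|^2$.
\end{theorem}

The entries of row $l$ outside $\N_l$ are free, and say which units stand in for
the probe $\N_l$. The construction must cope with the fact that those units may
themselves belong to other probes.

\subsection{The type II error}

Theorems~\ref{thm:mse} and~\ref{thm:weights} suggest making $\|M\|$ small,
possibly after giving up on a few rows. For $\kappa>0$, define
\begin{equation}\label{eq:theta}
 \vartheta_\kappa=\min\left\{\frac{\|M\|^2}{\kappa}+\|\beta\|^2:\
 M_{ij}=1-\beta_i\text{ for all $i$ and all }j\in\N_i\right\},
\end{equation}
where $M\in\mathbb R^{N\times N}$ and $\beta\in\mathbb R^N$. This can be written
as a semidefinite program. Let $\omega\ge d$ be the size of the largest set of
pairwise conflicting units, and let
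\[
 \Lambda=\min_U(\lambda_U+N-|U|).
\]
Up to a constant, $\Lambda/N$ is the upper bound of \citet{khs} on the minimax
risk for $\tau$ when the design is unconstrained.

\begin{theorem}\label{thm:main}
For every network and every $\kappa\ge2$,
\[
 c\,(\vartheta_\kappa+\omega)\ \le\ N\delta_\kappa^2\ \le\
 C\,(\vartheta_\kappa+\Lambda).
\]
Moreover $N\delta_{1+\varepsilon}^2\le C(\vartheta_\varepsilon+\Lambda)$ for every
$\varepsilon>0$. The upper bounds are attained by the design of
Section~\ref{sec:design}.
\end{theorem}

Thus, for any target $\delta$ above a constant multiple of $(\Lambda/N)^{1/2}$, a
bias of order $\delta$ can be detected at cost $\kappa$ if and only if
$\vartheta_\kappa=O(N\delta^2)$. In particular, the rate $(\Lambda/N)^{1/2}$ is
available at bounded cost if and only if $\vartheta_1=O(\Lambda)$.

The lower bound rests on two lemmas. The first extracts a linear object from an
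arbitrary, possibly nonlinear, estimator.

\begin{lemma}\label{lem:linear}
If a design has cost at most $\kappa$, there is a vector $x=x(Z)$ such that
$x_j=1$ whenever $Z_j=1$, and $\|E(xx^\top)\|\le150\kappa$.
\end{lemma}

For example, suppose that a fixed set of $m$ units is entirely treated with
probability $q$. Applying the lemma to the indicator of the set gives
$\kappa\ge qm/150$. The design of \citet{pouget}, with equal arms, equal
allocation and clusters of size $m$, therefore has cost at least $m/600$,
whichever estimator is used.

\begin{lemma}\label{lem:hit}
Suppose that a test has level $0.1$ under no interference and has radius
$\delta>0$. If $|S|\ge4N\delta^2$, then with probability at least $0.8$ some
$\N_i$ with $i\in S$ is entirely treated. Moreover $4N\delta^2\ge\omega$.
\end{lemma}

The upper bound of Theorem~\ref{thm:main} also holds for $\delta^\circ_\kappa$. So
does the lower bound, under a geometric condition. Say that the network has
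\emph{growth} at most $\rho$ if every ball of radius four has at most $\rho$ times
as many units as any neighborhood $\N_i$ contained in it.

\begin{theorem}\label{thm:growth}
If the network has growth at most $\rho$, then for every $\kappa\ge2$,
\[
 c\rho^{-2}(\vartheta_\kappa+d)\ \le\ N(\delta^\circ_\kappa)^2\ \le\
 N\delta_\kappa^2\ \le\ C(\vartheta_\kappa+\rho d).
\]
\end{theorem}

\section{A variation of the design with no loss of precision}\label{sec:free}

A platform may not wish to reweight its estimator. We can instead change step
(iii), so that small negative correlations outside the probes exactly cancel the
positive correlations inside them.

Let $U$ contain all units and let $p=1/(4\|A\|^2)$. This is allowed because
$H\le AA^\top$ entrywise. Put $K_{jj}=0$ and
\[
 K_{jk}=-\frac{\sum_{l:\,j,k\in\N_l}\pi_l}{2\pr(j\notin F,\ k\notin F)}
 \quad(j\ne k),\qquad R=I+\sin(\pi K/2),
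\]
where the sine is taken entrywise. By \eqref{eq:pi} and \eqref{eq:cover},
$|K|\le pA^\top A$ entrywise. Hence $\|\,|K|\,\|\le1/4$ and $\|R-I\|\le\pi/8$, so
$R$ is a correlation matrix. Replace step (iii) by Gaussian rounding \citep{gw}:
draw an independent centered normal vector $G$ with covariance $R$, and set
$Z_j=\sgn(G_j)$ for $j\notin F$.

\begin{theorem}\label{thm:free}
On every network, this design has the following properties.
\begin{enumerate}
\item[(a)] Any three of the $Z_j$ are independent fair signs. Under no
interference, $\hat\tau$ therefore has exactly its Bernoulli mean and variance,
for all outcomes.
\item[(b)] Along any sequence of networks and unit vectors $a$ with
$d\|a\|_\infty\to0$, the sum $\sum_ja_jZ_j$ converges in distribution to a
standard normal variable.
\item[(c)] The test of Corollary~\ref{cor:test} with $\alpha=0.1$ has radius
$C\|A\|N^{-1/2}\le CdN^{-1/2}$.
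\end{enumerate}
\end{theorem}

Under no interference, $\hat\tau-\tau=N^{-1}\sum_j\{Y_j(\one)+Y_j(-\one)\}Z_j$.
For uniformly bounded outcomes with $N\var(\hat\tau)$ bounded away from zero,
part (b) therefore preserves the classical normal limit whenever $d=o(N^{1/2})$.
By part (c), the test is uniformly consistent in the same range.

\section{Illustration on three families of networks}\label{sec:examples}

\subsection{Cliques and lattices}

Suppose that the units can be partitioned into cliques of size at least $m$. On a
clique $\calC$, a feasible $M$ in \eqref{eq:theta} has a rank-one block of squared
norm $|\calC|\sum_{i\in\calC}(1-\beta_i)^2$. For some clique the sum is at least
$|\calC|\,\|\one-\beta\|^2/N$, so $\|M\|^2\ge m^2\|\one-\beta\|^2/N$. Minimizing
over $\beta$, and comparing with the feasible pairs $(A,0)$ and $(0,\one)$, gives
\[
 \tfrac12\min(N,m^2/\kappa)\le\vartheta_\kappa\le\min(N,d^2/\kappa).
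\]
For disjoint cliques of equal size, and for lattice tori of fixed dimension with
box-shaped neighborhoods, $m$ is of order $d$ and the growth is bounded. Under
either null hypothesis, the optimal squared radius is then of order
\[
 \min\left\{1,\ \frac{d^2}{N\min(\kappa,d)}\right\}.
\]
Each halving of the squared radius requires doubling the cost, until the cost
reaches $d$.

\subsection{Block models}

Now take disjoint blocks of size $m\ge\log N$, with each edge inside a block
present independently with probability $1/2$. Let $M_{ij}=2A_{ij}-1$ inside blocks
and $M_{ij}=0$ elsewhere. Each block of $M$ is a symmetric random sign matrix with
unit diagonal, so with high probability $\|M\|^2=O(m)$. Also $\Lambda\le m$, and
$d$ is of order $m$. The optimal squared radius is thus of order $m/N$ already at
cost $2$. Randomizing whole blocks would have cost of order $m$. This network and
the union of cliques can both be clustered without cutting an edge, so the quality
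of the clustering does not determine the price.

\subsection{Rook's graphs}

Take disjoint $q\times q$ grids, in which two units are adjacent if they share a
row or a column. Then $d=2q-1$ and $\omega=q^2$. By Lemma~\ref{lem:hit}, every
test under every design has radius at least $d/(4N^{1/2})$. The pairwise
independent design attains this rate. It is therefore minimax rate-optimal over
networks of given maximum degree, even against designs of unlimited cost.

\subsection{Scope of the results}

When $\Lambda$ is much larger than $\vartheta_\kappa+\omega$,
Theorem~\ref{thm:main} shows that the rate $(\Lambda/N)^{1/2}$ is attainable at
cost $\kappa$, but not that it is optimal. The corresponding question for
estimation is unresolved even without a constraint on the cost \citep{khs}. We
also do not know whether Theorem~\ref{thm:growth} needs a growth condition for
its lower bound. The power guarantees require a known network, the lower bounds
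are for the second-moment class of Section~\ref{sec:method}, and we have not tried
to optimize constants.

\newpage
\appendix
\section{Proofs}

We write $\circ$ for the entrywise product and $\one_S$ for the indicator vector
of a set $S$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$.
The indices $h$ and $l$ range over $U$.

\section*{Proof of Lemma~\ref{lem:poincare}}

Let $D_{h,t}$ be the change in $\phi(J)$ caused by inserting a request from $h$ at
time $t$. The Poincar\'e inequality for Poisson processes
\citep[Theorem 18.7]{last} states that
\[
 \var\{\phi(J)\}\le\sum_h\int_0^{t_h}v_hE(D_{h,t}^2)\,dt .
\]
The new request may be granted, and it may revoke grants to units $l$ with
$H_{hl}=1$ and $t_l>t$. It has no other effect, because a request blocks later
ones whether or not it is granted. Let $P_l$ be the number of requests from $l$.
These are independent Poisson variables of mean $p$, and
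\[
 |D_{h,t}|\le\ell_h+\sum_lH_{hl}1(t<t_l)\ell_lP_l .
\]
Therefore
\[
 E(D_{h,t}^2)\le2\ell_h^2+2p\sum_lH_{hl}1(t<t_l)\ell_l^2+2p^2(H\ell)_h^2 .
\]
Now $v_ht_h=p$ and $\sum_hH_{hl}v_ht_l\le p\lambda_U$. Integrating and summing
gives
\[
 \var\{\phi(J)\}\le2p(1+p\lambda_U+p^2\lambda_U^2)\|\ell\|^2\le3p\|\ell\|^2 .
\]

\section*{Proof of Theorem~\ref{thm:mse}}

Given $J$, the variables $4W_lZ_lY_l$ with $J_l=1$ are independent, because each
depends only on its own probe. The mean of such a variable is
\[
 2E(Z_lY_l\mid J,W_l=1)-2E(Z_lY_l\mid J,W_l=-1)=b_l ,
\]
and both it and $b_l$ are at most $4\|Y_l\|_\infty$ in absolute value. Thus
$E(\Delta\mid J)=N^{-1}\sum_lJ_lb_l/\pi_l$. By the law of total variance,
Lemma~\ref{lem:poincare} and \eqref{eq:pi},
\[
 \var(\Delta)\le\frac{16}{N^2}\sum_l\|Y_l\|_\infty^2
 \left(\frac1{\pi_l}+\frac{3p}{\pi_l^2}\right)\le\frac{107}{Np}.
\]
By the Cauchy--Schwarz inequality,
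$\{E(\Delta)-b\}^2=N^{-2}(\sum_{i\notin U}b_i)^2\le16(N-|U|)/N$.

\section*{Proof of Theorem~\ref{thm:weights}}

\emph{Construction.} Let $m_l$ be row $l$ of $M$ and let $\mu=\|M\|$. The request
rate $q_l(t)=v_l1(t\le t_l)$ satisfies
\begin{equation}\label{eq:rate}
 \int_0^\infty q_l(t)\,dt=p,\qquad q_l(t)\le p/t .
\end{equation}
Let $e_l(t)$ indicate that no unit conflicting with $l$ has made a request before
$t$. The number $J_l(t)$ of grants to $l$ up to time $t$ is a counting process
with intensity $e_l(t)q_l(t)$. Let $F(t)$ be the union of the probes granted
strictly before $t$.

For each unit $j$, put $w_j=\sum_{h:j\in\N_h}v_h$ and $T_j=1/w_j\in(0,\infty]$. If
$j\in\N_h$, then $w_j\le(Hv)_h\le\lambda_Uv_h$. Consequently
\begin{equation}\label{eq:times}
 t_h\le T_j\quad(j\in\N_h),\qquad
 \sum_{h:j\in\N_h}\frac{T_j}{t_h}\le\frac1p,\qquad
 \pr\{j\in F(t)\}\le w_jt .
\end{equation}
In particular, whether $j\in F$ is known by time $T_j$. Let
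$f_j=\pr(j\notin F)\ge3/4$, and define the predictable vector $g(t)$ by
\[
 g_j(t)=\begin{cases}1\{j\notin F(t)\},&t\le T_j,\\
 1(j\notin F)/f_j,&t>T_j.\end{cases}
\]
Let $u(0)=\one$ and
\[
 du(t)=-\sum_l\psi_l(t)\{dJ_l(t)-e_l(t)q_l(t)\,dt\},\qquad
 \psi_l(t)=m_l\circ g(t)+\one_{\N_l}\circ\{u(t-)-\one\}.
\]
Between grants this is a linear differential equation with bounded coefficients.
There are at most $N$ grants, and nothing changes after time $\max_lt_l$. Hence
$u(t)$ is a bounded martingale. Let $u$ be its final value, so that $E(u)=\one$.

Whenever $e_l(t)q_l(t)>0$, the set $\N_l$ is disjoint from $F(t)$, and $t\le T_j$
for all $j\in\N_l$. Then $\psi_l(t)$ equals $u(t-)$ on $\N_l$ and vanishes on
$F(t)$. A grant to $l$ therefore sets the weights on $\N_l$ to zero, and they stay
at zero afterwards. So $u$ vanishes on $F$.

\emph{Covariance.} Let $\nu=\|\operatorname{cov}(u)\|<\infty$. By the martingale
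property, $\|\operatorname{cov}\{u(t)\}\|\le\nu$ for all $t$. Fix a unit vector
$a$. For a vector-valued process $y$, put
\[
 \mathcal I(y)=\sum_l\int_0^\infty q_l(t)\,E\ip{a\circ y(t)}{m_l}^2\,dt .
\]
The isometry for compensated counting processes, together with \eqref{eq:cover},
gives
\begin{align}
 \var\ip au&=\sum_l\int_0^\infty q_l(t)E\{e_l(t)\ip a{\psi_l(t)}^2\}\,dt\nonumber\\
 &\le2\mathcal I(g)+2p\nu\sum_l\|a\circ\one_{\N_l}\|^2
 \le2\mathcal I(g)+\nu/2.\label{eq:iso}
\end{align}
Since the probes are disjoint, $g=\one-g'-g''$, where
\[
 g'_j(t)=1\{t\le T_j,\ j\in F(t)\},\qquad
 g''_j(t)=\frac{1(t>T_j)}{f_j}\sum_{h:j\in\N_h}(J_h-\pi_h).
\]
First, $\mathcal I(\one)=p\|Ma\|^2\le p\mu^2$. Next, by \eqref{eq:rate} and
\eqref{eq:times},
\[
 \mathcal I(g')\le\int_0^\infty\frac pt\,\mu^2\sum_ja_j^2\,w_jt\,1(t\le T_j)\,dt
 \le p\mu^2 .
\]
For the last term, put $\tilde a_j=a_j/f_j$. Lemma~\ref{lem:poincare}, applied to
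a linear function of $J$, gives
\[
 \mathcal I(g'')\le3p\sum_h\sum_l\int_0^\infty q_l(t)
 \Big\{\sum_{j\in\N_h}\tilde a_jM_{lj}1(t>T_j)\Big\}^2dt .
\]
For $j\in\N_h$ we have $1(t>T_j)=1(t>t_h)-1(t_h<t\le T_j)$. Split the sum in
braces accordingly. The first indicator does not depend on $j$, and for that part
we use $\int q_l=p$. For the second part we use $q_l(t)\le p/t$. Summing over $l$
in each case yields
\[
 \mathcal I(g'')\le6p^2\mu^2\sum_h\sum_{j\in\N_h}\tilde a_j^2
 \left(1+\log\frac{T_j}{t_h}\right)
 \le6p\mu^2\|\tilde a\|^2\le\frac{32}3p\mu^2 ,
\]
where the middle step uses $1+\log s\le s$ and \eqref{eq:times}. Hence
$\mathcal I(g)\le3(1+1+32/3)p\mu^2=38p\mu^2$. Maximizing \eqref{eq:iso} over $a$
gives $\nu\le152p\mu^2$.

\emph{Cost.} Under no interference, $2Z_jY_j=s_jZ_j+\tau_j$, where
$s_j=Y_j(\one)+Y_j(-\one)$ and $\tau_j=Y_j(\one)-Y_j(-\one)$. Given step (i), the
$Z_j$ with $u_j\ne0$ are independent fair signs. So $\hat\tau_u$ is unbiased, and
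\[
 N^2\var(\hat\tau_u)=\sum_js_j^2E(u_j^2)+\var\Big(\sum_j\tau_ju_j\Big)
 \le(1+\nu)\sum_j(s_j^2+\tau_j^2)\le4N(1+\nu).
\]

\section*{Proof of Lemma~\ref{lem:linear}}

Let $Q$ be positive semidefinite with trace one. Draw a centered normal vector $y$
with covariance $NQ/4$, and set $Y_j(z)=y_j1(z_j=-1)$. These outcomes have no
interference. By Markov's inequality they are admissible with probability at least
$3/4$, independently of the design.

The data reveal $y_j$ only for control units. Given the data,
$\tau=-N^{-1}\sum_jy_j$ is therefore normal with variance
\[
 V(Z)=\frac1{4N}\min\{x^\top Qx:\ x_j=1\text{ whenever }Z_j=1\}.
\]
Given the randomness of the design, any estimator errs by at least
$\frac23V(Z)^{1/2}$ with probability at least $1/2$. With probability at least
$1/4$ it does so on admissible outcomes. Thus $4\kappa/N\ge E\{V(Z)\}/9$, and
\[
 \max_Q\ \inf_{x(\cdot)}E\{x(Z)^\top Qx(Z)\}\le144\kappa ,
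\]
where $x(\cdot)$ ranges over functions satisfying the constraint of the lemma. The
objective is linear in $Q$ and convex in $x(\cdot)$, and $Q$ ranges over a compact
convex set. The minimax theorem gives
$\inf_{x(\cdot)}\|E(xx^\top)\|\le144\kappa$.

\section*{Proof of Lemma~\ref{lem:hit}}

For $y\in\mathbb R^N$, consider the outcomes
\begin{equation}\label{eq:hard}
 Y_i(z)=\frac{y_i}{1-2^{1-|\N_i|}}\,1(z_j=1\text{ for all }j\in\N_i).
\end{equation}
They have $b=N^{-1}\sum_iy_i$. Since $|\N_i|\ge2$, they are admissible when
$\|y\|^2\le N/4$.

Take $y=\{N/(4|S|)\}^{1/2}\one_S$, so that $b=\{|S|/(4N)\}^{1/2}\ge\delta$. Unless
some $\N_i$ with $i\in S$ is entirely treated, the data are the same as when all
potential outcomes are zero. Comparing rejection probabilities shows that this
event has probability at least $0.9-0.1$.

By symmetry, with probability at least $0.8$ some $\N_i$ with $i\in S$ is entirely
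in control. If the units of $S$ conflict pairwise, the two events are disjoint,
which is impossible. Hence $\omega<4N\delta^2$.

\section*{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.} Let $(M,\beta)$ attain $\vartheta_\varepsilon$ and let $U_0$
attain $\Lambda$. Put $U=\{i\in U_0:|\beta_i|\le1/2\}$. Then $\lambda_U\le\Lambda$
and $N-|U|\le\Lambda+4\vartheta_\varepsilon$. If $U$ is empty the claim is
trivial, because $|b|\le4$ for all admissible outcomes.

Otherwise, keep the rows of $M$ indexed by $U$ and divide row $i$ by $1-\beta_i$.
The resulting matrix satisfies the hypothesis of Theorem~\ref{thm:weights} and has
squared norm at most $4\varepsilon\vartheta_\varepsilon$. With
$1/p=\max(4\lambda_U,608\vartheta_\varepsilon)$, the cost is at most
$1+\varepsilon$. Theorem~\ref{thm:mse} and Corollary~\ref{cor:test} give
$N\delta^2_{1+\varepsilon}\le C(\vartheta_\varepsilon+\Lambda)$. For $\kappa\ge2$,
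take $\varepsilon=\kappa-1$ and note that
$\vartheta_{\kappa-1}\le2\vartheta_\kappa$.

\emph{Lower bound.} Fix a design of cost at most $\kappa$, and a test of level
$0.1$ for $b=0$ with radius $\delta$. Write $\vartheta=\vartheta_\kappa$ and
$L=3000$. Lemma~\ref{lem:hit} gives $4N\delta^2\ge\omega\ge d$. It therefore
suffices to prove $N\delta^2\ge c\vartheta$ when $\vartheta\ge4Ld$.

\emph{Step 1: a dual certificate.} The number $\vartheta^{1/2}$ is the minimum of
the norm $(\|M\|^2/\kappa+\|\beta\|^2)^{1/2}$ over an affine subspace. By the
Hahn--Banach theorem, some linear functional of dual norm at most one equals
$\vartheta^{1/2}$ on the whole subspace. Such a functional is a combination
$\sum_i\sum_{j\in\N_i}X_{ij}(M_{ij}+\beta_i)$ of the constraints. This gives a
matrix $X$ with
\begin{equation}\label{eq:dual}
 X_{ij}=0\quad(j\notin\N_i),\qquad \one^\top X\one=\vartheta^{1/2},\qquad
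 \kappa\|X\|_*^2+\|X\one\|^2\le1 .
\end{equation}

\emph{Step 2: a direction that the experiment cannot see.} Take a singular value
decomposition $X=V_1DV_2^\top$, and let $x=x(Z)$ be as in
Lemma~\ref{lem:linear}. Define a fixed matrix and a random vector by
\[
 \Gamma=\big(X\one,\ \|X\|_*^{-1/2}V_1D^{1/2}\big),\qquad
 \zeta=\begin{pmatrix}1\\-\|X\|_*^{1/2}D^{1/2}V_2^\top x\end{pmatrix}.
\]
Then $\|\Gamma\|_F^2\le2$ and $\Gamma\zeta=X(\one-x)$. By the support condition in
\eqref{eq:dual},
\begin{equation}\label{eq:blind}
 (\Gamma\zeta)_i=0\quad\text{whenever $\N_i$ is entirely treated.}
\end{equation}
Each column of $X$ has at most $d$ nonzero entries, so
$\|X^\top\one\|^2\le d\|X\|_F^2\le d/\kappa$. Lemma~\ref{lem:linear} now gives
\[
 E(\|\zeta\|^2-1)\le150\kappa\|X\|_*^2\le150,\qquad
 E(\one^\top Xx)^2\le150d .
\]
Put $\gamma=\Gamma^\top\one$. By Markov's inequality, with probability at least
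$0.9$ the assignment satisfies both
\begin{equation}\label{eq:good}
 \|\zeta\|^2\le1+L,\qquad
 \ip\gamma\zeta=\vartheta^{1/2}-\one^\top Xx
 \ge\vartheta^{1/2}-(Ld)^{1/2}\ge\vartheta^{1/2}/2 .
\end{equation}

\emph{Step 3: two priors.} Let $\xi$ be a standard normal vector in the hyperplane
$\gamma^\perp$. Put $s=1/13$, $\eta=1/600$ and $r=\eta\vartheta^{1/2}$. Consider
the outcomes \eqref{eq:hard} with
\[
 y^{(0)}=sN^{1/2}\Gamma\xi\qquad\text{or}\qquad
 y^{(1)}=sN^{1/2}\Gamma\left(\xi+r\gamma/\|\gamma\|^2\right).
\]
Neither prior depends on $Z$. The first always has $b=0$, and the second always
has $b=s\eta(\vartheta/N)^{1/2}$. The first coordinate of $\gamma$ is
$\vartheta^{1/2}$, so the shift $r\gamma/\|\gamma\|^2$ has norm at most $\eta$.
Under either prior, $E\|y\|^2\le4s^2N$, and the outcomes are inadmissible with
probability at most $16s^2<0.1$. If $\delta\le s\eta(\vartheta/N)^{1/2}$, the
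rejection probabilities under the two priors therefore differ by at least
$0.8-0.2=0.6$.

Now condition on the randomness of the design, and suppose that \eqref{eq:good}
holds. By \eqref{eq:blind}, the observed outcomes under the second prior are
unchanged if its shift is replaced by
\[
 \frac{r\gamma}{\|\gamma\|^2}-\frac{r\zeta}{\ip\gamma\zeta}.
\]
This vector is the projection of $-r\zeta/\ip\gamma\zeta$ onto $\gamma^\perp$, so
its norm is at most $2\eta(1+L)^{1/2}<0.2$. Shifting $\xi$ by such a vector within
$\gamma^\perp$ changes its law by less than $0.1$ in total variation. Allowing for
the assignments on which \eqref{eq:good} fails, the two rejection probabilities
differ by at most $0.2$. This contradiction shows that
$\delta>s\eta(\vartheta/N)^{1/2}$.

\section*{Proof of Theorem~\ref{thm:growth}}

Each unit conflicts with at most $\rho d$ units, so $\Lambda\le\rho d$. The upper
bound follows from Theorem~\ref{thm:main}.

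For the lower bound, choose a maximal set of pairwise non-conflicting centers, and
assign each unit to a center within distance two. This gives groups $\calC_k$ of
size at most $\rho d$. Let $\mathcal V_k=\bigcup_{i\in\calC_k}\N_i$. If
$j\in\mathcal V_k$, the neighborhood of the $k$th center lies in the ball of
radius four around $j$. These neighborhoods are disjoint, so each $j$ belongs to
at most $\rho$ of the sets $\mathcal V_k$.

Fix a design of cost at most $\kappa$, and a test of level $0.1$ under no
interference with radius $\delta$. By Lemma~\ref{lem:hit}, $r=4\rho N\delta^2$ is
at least $\rho d$. Let $P(S)$ be the probability that some $\N_i$ with $i\in S$ is
entirely treated. This function is subadditive.

In each group choose a maximal subset $B_k$, possibly empty, with
$P(B_k)\le|B_k|/(4r)$. We claim that $\sum_k|B_k|<r$. Otherwise some union $S$ of
these sets has $r\le|S|\le2r$, and so $P(S)\le1/2$. This contradicts
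Lemma~\ref{lem:hit}.

By maximality and subadditivity, $P(S)\ge|S|/(4r)$ for every
$S\subseteq\calC_k\setminus B_k$. This is Hall's condition for sharing the
probability of each assignment among the units of $\calC_k\setminus B_k$ whose
neighborhoods it treats entirely. By the max-flow min-cut theorem, there are
functions $\theta_i(z)\ge0$, vanishing unless $\N_i$ is entirely treated, such
that
\[
 \sum_{i\in\calC_k\setminus B_k}\theta_i(z)\le1,\qquad
 E\{\theta_i(Z)\}=\frac1{4r}.
\]
Take $x$ from Lemma~\ref{lem:linear}. For $i\in\calC_k\setminus B_k$, put
$\beta_i=0$ and let row $i$ of $M$ be
$m_i=4rE(\theta_ix)\circ\one_{\mathcal V_k}$, which equals one on $\N_i$. For
$i\in B_k$, put $\beta_i=1$ and $m_i=0$. The pair $(M,\beta)$ is feasible in
\eqref{eq:theta}. By the Cauchy--Schwarz inequality, for every $a$,
\[
 \|Ma\|^2\le4r\sum_k\sum_{i\in\calC_k\setminus B_k}
 E\{\theta_i\ip{a\circ\one_{\mathcal V_k}}x^2\}
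 \le600r\kappa\sum_k\|a\circ\one_{\mathcal V_k}\|^2\le600r\kappa\rho\|a\|^2 .
\]
Hence $\vartheta_\kappa\le601\rho r=2404\rho^2N\delta^2$. Together with
$d\le4N\delta^2$, this proves the lower bound.

\section*{Proof of Theorem~\ref{thm:free}}

(a) Let $j\ne k$, and condition on $J$ and $W$. The expectation of $Z_jZ_k$ is one
if $j$ and $k$ lie in a common probe with $W_l=1$. It is
$(2/\pi)\arcsin R_{jk}=K_{jk}$ if both lie outside $F$. In all other cases it is
zero. Therefore
\[
 E(Z_jZ_k)=\frac12\sum_{l:\,j,k\in\N_l}\pi_l+\pr(j\notin F,\ k\notin F)K_{jk}=0 .
\]
The vectors $Z$ and $-Z$ have the same law, so all odd moments vanish. Any three
coordinates are thus independent fair signs.

(b) Given $J$ and $W$, the variance of $\sum_ja_jZ_j$ is $V=1+V_1+V_2$, where
\[
 V_1=\sum_lJ_l1(W_l=1)\chi_l,\qquad
 \chi_l=\sum_{j\ne k\in\N_l}a_ja_k,\qquad
 V_2=\sum_{j,k\notin F}a_jK_{jk}a_k .
\]
Part (a) gives $E(V)=1$. Since $|\chi_l|\le d\|a\|_\infty(A|a|)_l$, the law of
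total variance and Lemma~\ref{lem:poincare} give
$\var(V_1)\le p\|\chi\|^2\le d^2\|a\|_\infty^2$. Adding or removing the probe
$\N_l$ changes $V_2$ by at most $2\|a\|_\infty(A|K||a|)_l$, so
Lemma~\ref{lem:poincare} gives $\var(V_2)\le\|a\|_\infty^2$. Hence $V\to1$ in
probability.

Conditionally, the sums over $F$ and over its complement are independent. The
first is a sum of independent signs with coefficients at most $d\|a\|_\infty$ in
absolute value and variance at most $V$. Its characteristic function therefore
differs by $o_P(1)$ from that of the centered normal law with the same variance.

For the second sum, fix any sequence of sets $F$, and let $D$ be the diagonal
matrix with entries $a_j1(j\notin F)$. We use the following result
\citep[Theorem 6.3.1]{np}. A sequence of centered Gaussian functionals is
asymptotically normal if the variance of each Wiener chaos component converges,
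the sum of these variances over orders above $q$ tends to zero uniformly as
$q\to\infty$, and, for each $q\ge2$, the contractions of orders $1,\dots,q-1$ of
the $q$th kernel tend to zero.

Let $\kappa_q$ be the coefficients of the sign function in the orthonormal Hermite
basis, so that $\sum_q\kappa_q^2=1$. The entrywise powers of $R$ satisfy
$\|R^{\circ q}\|\le\|R\|\le2$ by the Schur product theorem. The $q$th component of
$\sum_{j\notin F}a_j\sgn(G_j)$ therefore has variance at most $2\kappa_q^2$. Up to
a factor depending only on $q$, the squared norm of its contraction of order $r$
is
\[
 \tr\{(DR^{\circ r}DR^{\circ(q-r)})^2\}\le\|R\|^4\|D\|^2\|D\|_F^2
 \le16\|a\|_\infty^2\to0 .
\]
Every subsequence has a further subsequence along which all the component
variances converge, and there the cited result applies. Since the sets $F$ were
arbitrary, the characteristic function of the second sum differs from its normal
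counterpart by $o(1)$ uniformly in $F$. The conditional characteristic function of
$\sum_ja_jZ_j$ is thus $e^{-Vt^2/2}+o_P(1)$. Taking expectations proves (b).

(c) Apply Theorem~\ref{thm:mse} and Corollary~\ref{cor:test} with $|U|=N$ and
$1/p=4\|A\|^2$, and use $\|A\|\le d$.

\end{document}
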